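# Photon number fixes how many inputs a squeezed-light reservoir computer can multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir that writes data into the phase of a parametric pump forms products of its inputs before detection. We determine how strong these products can be. Over all Gaussian machines of this kind with at most $\bar n$ photons per mode, and any number of modes, the largest amplitude of a reachable product of $k$ phase factors is exactly $(\bar n+1)[\bar n/(\bar n+1)]^{k/2}$. Two modes attain it. With polynomial readout of order $D$, the optimal product of feature count and shot count is $(1+1/\bar n)^{k/D}$, up to factors polynomial in $k$. At linear readout, nonclassical light saves exactly a factor $1+1/\bar n$ in shots, whatever $k$ is. Adding an unmodulated reference pump changes this. Entangled light then reaches $k\sim\bar n^2$, classical light remains limited to $k\sim\bar n$, and the shot advantage becomes exponential. A single photon-blockaded mode escapes the Gaussian limits altogether.

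## I. Introduction

A reservoir computer leaves its dynamics untrained and fits only the readout. Gaussian light is enough to make such a computer universal [1]. However, when the data are injected through ancillas into a fixed network, the covariance is additive over delays, and products of different inputs must be formed in the readout [2,3].

Soh [4] showed that writing the data into the pump phase of an in-loop squeezer removes this obstacle. The second moment $\langle a^2\rangle$ then contains products of arbitrarily many inputs, subject to a charge selection rule, even when the loop holds less than one photon. A selection rule identifies the amplitudes that vanish, but gives no scale for the others. We therefore ask: *how strong can a product of $k$ inputs be, in light of a given brightness?*

Existing work does not answer this. The cost estimate in Ref. [4] is an upper bound for one loop, and it uses a readout whose order equals $k$. Finite-shot performance has been characterized for a given physical learner [5] and for a given passive network [3]. In particular loops, the sampling cost grows exponentially with delay [6], and squeezing improves noise tolerance in simulations [7]. Non-Gaussian reservoirs have been separated from ancilla-driven Gaussian ones in capacity and in mode count [2,8]. Large quantum advantages are also known for sensing tasks [9,10]. To our knowledge, no earlier result bounds the nonlinearity of all pump-encoded architectures at once, or proves an exponential shot advantage of squeezed over classical light in a Gaussian reservoir.

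We show that the answer is governed by the number

$$
\Lambda=1+\frac1{\bar n},\qquad \lambda=\Lambda^{-1/2}. \tag{1}
$$

Each phase factor multiplied in optically costs a factor $\lambda$ in amplitude, and hence $\Lambda$ in shots. No layout does better, and a two-mode machine does exactly this well (Theorem 1). We then identify two resources that overcome the limit (Theorem 2 and Proposition 1). For the ideal machines considered here, these results answer two questions left open in Ref. [4]: whether nonclassical light can account for a finite-budget advantage, and whether non-Gaussianity adds processing power.

The mechanism is amplifier noise [11]. A field picks up the pump phase only by passing from $a^\dagger$ to $a$, and this passage emits spontaneous photons along with stimulated ones. At most a fraction $\bar n/(\bar n+1)$ of the emission is stimulated, and only that fraction remembers earlier inputs. The proofs show that interference among many modes cannot recover the rest.

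## II. Results

### A. The general machine

A *stage* appends vacuum ancillas to a finite register and maps its vector of annihilation operators as

$$
a\mapsto Ua+zVa^\dagger,\qquad UU^\dagger-VV^\dagger=1,\quad UV^\top=VU^\top. \tag{2}
$$

The matrices may be rectangular, so modes may be discarded, and they may differ from stage to stage.

Each symbol $s_t$, $t=1,\dots,T$, drives one stage, with $z=e^{i\theta_t}$ and $\theta_t=\varphi_t+\beta s_t$. Here $\varphi$ is the mask and $\beta$ the encoding gain. A *reference stage* has $z=1$ and models an unmodulated pump.

A *machine* is a finite sequence of stages acting on vacuum. Its *feature* is $m(\theta)=\langle a_{\rm out}^2\rangle$ for one mode of the final register. We distinguish two subclasses.

- A machine is *pump-locked* if it has no reference stages. This class contains the loop and the coherent register of Ref. [4] (Methods).
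- A machine is *classical* if each stage sends vacuum to a mixture of coherent states. Reference stages are allowed. This class contains the classical-light twin of Ref. [4].

Write $N_{ij}=\langle a_j^\dagger a_i\rangle$ and $M_{ij}=\langle a_ia_j\rangle$. The symbol $\mathbb E$ averages over independent uniform phases $\theta_t$. These arise from full-depth uniform inputs under any mask, or from any input under a uniformly random mask. Our only resource constraint is the *photon ceiling*

$$
\mathsf N:=\mathbb E N\le\bar n\,1\qquad\text{after every stage}. \tag{3}
$$

Thus no superposition of modes holds more than $\bar n$ photons on average. The number of modes and the total energy are unrestricted.

The targets are the *characters* $E_n=e^{i n\cdot\theta}$, with $n\in\mathbb Z^T$. The pattern $n$ has *weight* $k=\sum_t|n_t|$ and *heights* $h_t=n_1+\dots+n_t$. We call it a *walk* if all its heights lie in $\{-1,0,1\}$ and $h_T=1$.

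The amplitude of $E_n$ in a feature is $c_n=\mathbb E[m\bar E_n]$. Let $A(n)$, $A_{\rm cl}(n)$ and $A_{\rm ref}(n)$ be the suprema of $|c_n|$ under Eq. (3), taken over pump-locked, classical and all machines respectively.

A readout uses $F$ features, which may come from different machines. Feature $j$ receives $B_j\ge1$ shots and is recorded with Gaussian noise of variance $\sigma^2/B_j$ (Methods). An *order-$D$ readout* is a polynomial of degree at most $D$ in the records and their conjugates. We put

$$
B=\sum_jB_j,\qquad B_0=\frac{\sigma^2}{(\bar n+1)^2}.
$$

### B. Exact amplitudes: the photon-number law

#### 1. The structure lemma

Collect the second moments and split the stage according to its dependence on the pump:

$$
\Gamma=\begin{pmatrix}N&M\\ \bar M&\bar N\end{pmatrix},\quad
S_0=\begin{pmatrix}U&0\\0&\bar U\end{pmatrix},\quad
S_{+}=\begin{pmatrix}0&V\\0&0\end{pmatrix},\quad
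S_{-}=\begin{pmatrix}0&0\\ \bar V&0\end{pmatrix}.
$$

Let $G=\mathbb E\Gamma$ and $\Phi(X)=S_+XS_+^\dagger+S_-XS_-^\dagger$. A prime marks a quantity after a stage.

**Lemma 1 (Structure of a stage).** *Under the ceiling (3):*

**(a) Spontaneous emission.** *Every driven stage satisfies*

$$
G'=S_0GS_0^\dagger+\Phi(G+1)\ \ge\ S_0GS_0^\dagger+\Lambda\,\Phi(G). \tag{4}
$$

*Every reference stage of a classical machine satisfies $G'\ge SGS^\dagger$, where $S=S_0+S_++S_-$.*

**(b) Confinement.** *The feature of a pump-locked machine contains only walks.*

**(c) Truncation.** *Let $m$ be the feature of a pump-locked or classical machine, and let $K\ge1$ be an integer. There is a combination $m^<$ of characters of weight at most $K-1$ with*

$$
\mathbb E|m-m^<|\le K(\bar n+1)\lambda^{K-1}. \tag{5}
$$

Part (b) is the in-flight charge confinement of Ref. [4]. It is stricter than the three kernel laws stated there, which the pattern $(2,-2,1)$ obeys without being a walk. We use none of the reachability theorems of that paper. All proofs are in the Supplementary Information.

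#### 2. Main theorem

**Theorem 1 (Photon-number law).** *Let $n$ have weight $k\ge1$, let $D\ge1$, and let $0<\epsilon<1$.*

**(I)** *(Exact amplitude.) If $n$ is a walk, then*

$$
A(n)=(\bar n+1)\lambda^{k},\qquad A_{\rm cl}(n)=(\bar n+1)\lambda^{k+1}. \tag{6}
$$

*Each value is attained by a pump-locked machine that stores two modes and whose feature is a multiple of $E_n$. If $n$ is not a walk, then $A(n)=0$ and $A_{\rm cl}(n)\le(\bar n+1)\lambda^{k+1}$.*

**(II)** *(Cost at every readout order.) Suppose an order-$D$ readout of pump-locked or classical features estimates $E_n$ with RMS error at most $\epsilon$, over uniform phases and shot noise. Then*

$$
FB\ \ge\ \frac{(1-\epsilon^2)^2}{8k^4}\,B_0\,\Lambda^{k/D-1}. \tag{7}
$$

*Conversely, suppose $\max_t|h_t|\le D$ and $h_T\equiv D\pmod 2$. Then $D$ pump-locked features achieve RMS error at most $\epsilon$ at every input, using*

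$$
\big\lceil 2D\epsilon^{-2}B_0\,\Lambda^{k/D+3}\big\rceil \tag{8}
$$

*shots each.*

**(III)** *(Any encoding depth.) Restrict the inputs to $|\beta s_t|\le\alpha<\pi$, and suppose $L=\lfloor2\alpha k/\pi\rfloor\ge1$. Fix pump-locked or classical machines and their shot counts, and draw the mask uniformly. Suppose that with probability $p$ the mask admits an order-$D$ readout, chosen for that mask, which estimates $e^{i\beta n\cdot s}$ with RMS error at most $1/2$ at every input. Then*

$$
FB\ \ge\ \frac{p^2}{8k^4}\,B_0\,\Lambda^{L/(2D)-1}. \tag{9}
$$

In plain terms, an order-$D$ readout can split a product into $D$ equal pieces and pay the optical price of one piece, and it can do essentially no better. If the number of features is subexponential in $k$, clause (II) fixes the exponential growth rate of the optimal budget at exactly $(\ln\Lambda)/D$ per unit of weight. For unrestricted $F$, the inequality $F\le B$ fixes that rate within a factor of two.

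#### 3. Resource corollaries

**Corollary 1 (Exact linear budget).** *For a walk of weight $k$, the least budget at which a linear readout of pump-locked features achieves RMS error $\epsilon$ is*

$$
\big\lceil(\epsilon^{-2}-1)B_0\Lambda^k\big\rceil .
$$

*If the machines must also be classical, $k$ is replaced by $k+1$.*

At $\bar n=1/6$, for example, a weight-11 product costs $7^{10}\approx2.8\times10^8$ times as many shots as a single phase. Nonclassical light saves a factor of 7 on both.

**Corollary 2 (Order must grow with weight).** *In the setting of clause (II), at fixed $\bar n$, $\sigma$ and $\epsilon$, a budget polynomial in $k$ requires $D=\Omega(k/\log k)$.*

The order-$k$ readout of Ref. [4] is therefore not an artifact of its construction. At polynomial cost the optics can take over only logarithmically many of the multiplications in each factor.

### C. A reference pump makes entanglement decisive

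**Theorem 2 (Quadratic law with a reference).**

**(I)** *(Construction.) Let $\bar n\ge4$. Suppose that $|n_t|\le1$ for all $t$, or that $n_t=-2$ for all $t$. Some machine storing at most four modes has feature $c_nE_n$ with*

$$
c_n\ \ge\ \frac{\bar n}{4}\,e^{-4k/\bar n^2}. \tag{10}
$$

**(II)** *(Converse.) For every $\bar n>0$ and every pattern with $k_2\ge1$ entries equal to $\pm2$,*

$$
A_{\rm ref}(n)\le\big(\bar n+\tfrac12\big)\exp\Big[-\frac{k_2}{1+2(2\bar n+1)^2}\Big]. \tag{11}
$$

For $n=(-2,\dots,-2)$ the two clauses match in scale: the optimal amplitude decays over a weight $\Theta(\bar n^2)$, for any number of modes.

**Corollary 3 (Exponential advantage at equal brightness).** *Fix $\sigma$, $\epsilon$ and $D$, and let $\bar n\to\infty$. Take the walk $(1,-1,1,\dots,1)$ of weight $k=\bar n^2+O(1)$. A Gaussian machine with a reference pump computes it with linear readout and $O(1)$ shots. Every order-$D$ readout of classical or pump-locked features needs $B\ge e^{\bar n/(2D)}/\mathrm{poly}(\bar n)$.*

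Both ingredients are necessary. The lower bound covers classical light with a reference, and entangled light without one.

### D. One blockaded mode escapes the law

Under ideal two-photon blockade, a parametric pump couples only $|0\rangle$ and $|2\rangle$ [12]. A pulse of area $\phi$ then applies

$$
\exp\big[\phi\,(z|2\rangle\langle0|-\bar z|0\rangle\langle2|)\big].
$$

This has the same charge symmetry as a squeezer and needs no reference.

**Proposition 1 (Non-Gaussian separation).** *For every walk $n=(1,-2,2,\dots,-2,2)$, one blockaded mode with mean photon number one has $\langle a^2\rangle=E_n/\sqrt2$.*

Its budget is independent of $k$. At $\bar n=1$, pump-locked Gaussian machines have amplitude at most $2^{1-k/2}$ and need exponentially many shots at every fixed order. By Eq. (11), the Gaussian amplitude decays exponentially even with a reference.

## III. Discussion

**What the law measures.** Equation (6) has no fitted parameters and does not depend on the layout. A measured kernel above $(\bar n+1)\lambda^{k+1}$ excludes every classical machine. A kernel above $(\bar n+1)\lambda^k$ also excludes every pump-locked Gaussian machine. These tests constrain the kernels that the selection rule allows, so they complement the null tests of Ref. [4].

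**Scope of the claims.** The lower bounds apply to lossy and ideal hardware alike. The machines attaining them are designed for the target and have no unintended loss, so the constructions establish limits rather than device performance. The data enter only through pair creation; direct phase modulation of the signal lies outside Eq. (2). The shot counts refer to polynomial readout of second moments.

**Open cases.** We have not determined the exact rate for $D\ge2$ when exponentially many features are allowed. Clause (III) is only a lower bound, and it does not cover specially designed masks at small encoding depth. With a reference pump, we have no converse for patterns whose entries are all $0$ or $\pm1$.

## IV. Methods

### A. Hardware covered by the model

The matrix $S(z)=S_0+zS_++\bar zS_-$ is $S(1)$ conjugated by $\mathrm{diag}(z,1)$. This form is preserved under products at the same $z$. One stage can therefore contain every squeezer, interferometer, delay and loss acting during one symbol, with mask offsets absorbed into the matrices. It can also contain added Gaussian noise oriented by the pump, since such noise has a Gaussian dilation with vacuum ancillas. Electronic feedback onto the pump amplitude is not covered.

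A feature harvested earlier, or partway through a symbol, is the feature of the machine stopped at that instant, where Eq. (3) must then hold. The bounds do not depend on $T$, so they pass to stationary fading-memory features by moving the initial vacuum into the past. For the single loop of Ref. [4], with squeezing $r$ and transmission $\eta$, one may take

$$
\bar n=\frac{\eta\sinh^2r}{1-\eta\cosh2r}.
$$

For a multimode register, $\bar n$ must bound the largest eigenvalue of $\mathsf N$, which can exceed the occupation of any one bin.

### B. Measurement model

Following Ref. [4], the records are $y_j=m_j+\zeta_j$. The $\zeta_j$ are independent circular complex Gaussians, independent of $\theta$, with variance $\sigma^2/B_j$. The constant $\sigma$ includes the transduction gain. Our $B$ counts shots summed over all features. Theorem 1(I), Theorem 2 and Proposition 1 do not use this model.

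## Supplementary Information

### S1. Reader's guide

Equation (4) drives both halves of Theorem 1. Applied to one Fourier coefficient, it gives clause (I). Applied to all terms of high order together, it gives Lemma 1(c), and from there clauses (II) and (III).

Before each stage, all matrices are extended to the fresh ancillas, on which $\Gamma=0$. Substituting Eq. (2) into the moments gives

$$
\Gamma'=S(z)\Gamma S(z)^\dagger+\Gamma_{\rm v}(z),\qquad
\Gamma_{\rm v}(z)=\begin{pmatrix}VV^\dagger&zUV^\top\\ \bar z\,\bar UV^\dagger&\bar VV^\top\end{pmatrix}. \tag{S1}
$$

Equivalently,

$$
\Gamma'+\tfrac12=S(z)\big(\Gamma+\tfrac12\big)S(z)^\dagger. \tag{S2}
$$

Every state has $\Gamma+\mathrm{diag}(0,1)\ge0$, because this is a Gram matrix of field operators. Mixtures of coherent states have $\Gamma\ge0$. In a classical machine $\Gamma_{\rm v}\ge0$, so $\Gamma\ge0$ throughout.

We write $X\prec(G,H)$ when

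$$
\begin{pmatrix}G&X\\X^\dagger&H\end{pmatrix}\ge0,
$$

and abbreviate $X\prec(G,G)$ to $X\prec G$. Three standard rules follow from this definition.

- **(R1)** Such relations can be added, and they survive enlarging $G$ or $H$.
- **(R2)** If $X\prec(G,H)$ and $|\gamma|\le1$, then $\gamma CXC'^\dagger\prec(CGC^\dagger,C'HC'^\dagger)$ for all matrices $C,C'$. In particular, $|X_{ij}|^2\le G_{ii}H_{jj}$.
- **(R3)** Every Fourier coefficient $X$ of a function $Y(\theta)\ge0$ satisfies $X\prec\mathbb EY$.

Fix a pattern $n$ and call slot $t$ *engaged* if $n_t\ne0$. At any point of the machine, let $X$ be the Fourier coefficient of $\Gamma$ at the part $(n_1,\dots,n_t)$ of the pattern already driven. After the first engaged slot, $\Gamma_{\rm v}$ no longer contributes, since it does not depend on that slot's phase. From then on

$$
X'=\sum_{i-j=n_t}S_iXS_j^\dagger\quad\text{(driven)},\qquad X'=SXS^\dagger\quad\text{(reference)}, \tag{S3}
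$$

where $i,j\in\{-1,0,1\}$.

### S2. Proof of the structure lemma

**(a)** Average Eq. (S1) over $z$, which is independent of $\Gamma$. Since $\mathbb E\Gamma_{\rm v}=\Phi(1)$, this gives the equality in Eq. (4). The positive map $\Phi$ sees only the diagonal blocks $\mathsf N,\bar{\mathsf N}$ of $G$. The ceiling is equivalent to $\mathsf N+1\ge\Lambda\mathsf N$, which gives the inequality. For a classical reference stage, use $\Gamma_{\rm v}\ge0$.

We record the upper-left block of Eq. (4):

$$
\mathsf N'=U\mathsf NU^\dagger+V(\bar{\mathsf N}+1)V^\dagger. \tag{S4}
$$

**(b)** In a pump-locked machine, adding $\chi$ to all phases multiplies $M$ by $e^{i\chi}$ and leaves $N$ unchanged, by induction on Eq. (S1). After slot $t$, the coefficient $X$ is therefore supported on the upper-right block if $h_t=1$, on the diagonal blocks if $h_t=0$, and on the lower-left block if $h_t=-1$. At any other height $X=0$, and Eq. (S3) keeps it zero afterwards. The feature is an entry of $M$, so only walks occur. The same symmetry gives $G=\mathrm{diag}(\mathsf N,\bar{\mathsf N})$.

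**(c)** *Step 1: factor the covariance.* For a pump-locked machine, Eq. (S2) gives $\Gamma+\frac12=WW^\dagger$ with $W'=S(z)W$. Appending ancillas extends $W$ by a diagonal block $1/\sqrt2$.

For a classical machine, write $\Gamma_{\rm v}(1)=YY^\dagger$. Then $\Gamma=WW^\dagger$ with

$$
W'=\big[\,S(z)W,\ \ \mathrm{diag}(z,1)\,Y\,\big],
$$

and appending ancillas adds zero rows.

Expand $W$, and call each factor $zS_+$ or $\bar zS_-$ from a driven stage a *flip*. Let $W_j$ collect the terms with exactly $j$ flips, and $W_{\ge j}$ those with at least $j$. Put $R_j=\mathbb E\,W_{\ge j}W_{\ge j}^\dagger$. Within one column, two terms with different sets of flips are orthogonal, because some phase occurs in only one of them. Hence $\mathbb E\,W_jW_j^\dagger\le R_j$.

*Step 2: compare with the photon number.* For $j\ge1$, a driven stage gives

$$
R_j'=S_0R_jS_0^\dagger+\Phi(R_{j-1}),
$$

and a reference stage gives $R_j'=SR_jS^\dagger$. Also $R_0\le G+\frac12$ at all times. We claim that

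$$
R_j\le\lambda^{2j-2}G\qquad(j\ge1).
$$

Both sides vanish initially and on fresh ancillas. Across a driven stage, the case $j=1$ follows from the equality in Eq. (4). For $j\ge2$,

$$
R_j'\le\lambda^{2j-2}\big[S_0GS_0^\dagger+\Lambda\Phi(G)\big]\le\lambda^{2j-2}G'.
$$

Classical reference stages preserve the claim by part (a).

The diagonal entries of $G$ are at most $\bar n=(\bar n+1)\lambda^2$. For every $j\ge0$, each row of $W_j$ or $W_{\ge j}$ therefore has mean squared norm at most $(\bar n+1)\lambda^{2j}$.

*Step 3: truncate.* Let $w$ and $\tilde w$ be the rows belonging to $a_{\rm out}$ and $a_{\rm out}^\dagger$, so that $m=w\tilde w^\dagger$. Set

$$
m^<=\sum_{i+j\le K-2}w_i\tilde w_j^\dagger .
$$

Each flip adds at most one unit of weight. The factors $\mathrm{diag}(z,1)$ of a given column add at most one more in total. So $m^<$ has weight at most $K-1$. The remainder is

$$
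m-m^<=\sum_{i=0}^{K-2}w_i\,\tilde w_{\ge K-1-i}^\dagger+w_{\ge K-1}\,\tilde w^\dagger .
$$

By Cauchy–Schwarz, each of these $K$ terms has mean modulus at most $(\bar n+1)\lambda^{K-1}$. ∎

### S3. Proof of clause (I): contraction and a chain of conjugators

*Idea.* Measured against $G$, a Fourier coefficient shrinks by $\lambda$ per unit of weight. A phase conjugator that holds the photon number at $\bar n$ has exactly this gain.

*Step 1: contraction.* Suppose $X\prec\kappa G$ and Eq. (S3) applies. Put $\tilde S_i=\lambda^{-|i|}S_i$. Equation (4) says that $\sum_i\tilde S_iG\tilde S_i^\dagger\le G'$. Moreover,

$$
X'=\lambda^{|n_t|}\sum_{i-j=n_t}\lambda^{|i|+|j|-|n_t|}\,\tilde S_iX\tilde S_j^\dagger .
$$

The exponents in the sum are nonnegative, and each value of $i$ or of $j$ occurs at most once. Rules (R1) and (R2) give

$$
X'\prec\kappa\lambda^{|n_t|}G'. \tag{S5}
$$

A classical reference stage leaves $\kappa$ unchanged.

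*Step 2: classical machines.* If the first nonzero entry is $\pm1$, then $X\prec G$ just after that slot, by (R3) and $\Gamma\ge0$. If its modulus is at least two, $\Gamma_{\rm v}$ does not contribute there, and Eq. (S5) already applies at that slot, starting from $X=G$. In either case $X\prec\lambda^{k-1}G$ at the end. By (R2),

$$
|c_n|\le\bar n\lambda^{k-1}=(\bar n+1)\lambda^{k+1}.
$$

*Step 3: pump-locked machines.* By Lemma 1(b) we need only consider heights in $\{-1,0,1\}$. Replacing $n$ by $-n$ replaces $X$ by $X^\dagger$, so in bounding $X$ we may assume the first nonzero entry is $+1$.

Until the next engaged slot, the only nonzero block of $X$ is its upper-right block $Z$, which is symmetric. Applying (R3) to $\Gamma+\mathrm{diag}(0,1)$ and selecting blocks gives

$$
Z\prec(\mathsf N,\ \bar{\mathsf N}+1).
$$

If $k=1$, this yields $|c_n|\le\sqrt{\bar n(\bar n+1)}=(\bar n+1)\lambda$. Otherwise the next nonzero entry is $-1$ or $-2$.

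- If it is $-1$, then $X'=\mathrm{diag}(Y,Y^\top)$ with $Y=UZV^\dagger\prec\big(U\mathsf NU^\dagger,\ V(\bar{\mathsf N}+1)V^\dagger\big)$. Both bounds are at most $\mathsf N'$ by Eq. (S4). Hence $X'\prec G'$, at accumulated weight 2.
- If it is $-2$, the only block of $X'$ is the lower-left one, $\bar VZV^\dagger\prec\big(\bar V\mathsf NV^\top,\ \mathsf N'\big)$. Here $\bar V\mathsf NV^\top\le\lambda^2\bar V(\mathsf N+1)V^\top\le\lambda^2\bar{\mathsf N}'$. Hence $X'\prec\lambda G'$, at accumulated weight 3.

In both cases, Eq. (S5) gives $X\prec\lambda^{k-2}G$ at the end. Thus $|c_n|\le\bar n\lambda^{k-2}=(\bar n+1)\lambda^k$.

*Step 4: attainment.* At the first engaged slot, prepare a two-mode squeezed vacuum with $\bar n$ photons per mode and $\langle a_1a_2\rangle=z\sqrt{\bar n(\bar n+1)}$. Afterwards use the quantum-limited phase conjugator [11],

$$
a_i\mapsto\lambda z\,a_i^\dagger+\sqrt{1+\lambda^2}\,v,
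$$

with $v$ a fresh vacuum mode. It keeps the occupation at $\lambda^2(\bar n+1)=\bar n$ and preserves $\langle a_i^2\rangle=0$.

Track one cross moment of the two modes. It has no daggers at height $1$, one dagger at height $0$, and two at height $-1$. Conjugating a mode either removes its dagger and multiplies the tracked value by $\lambda z$, or adds a dagger and multiplies it by $\lambda\bar z$. At slot $t$ we conjugate $|n_t|$ modes so as to follow the walk. At the end,

$$
\langle a_1a_2\rangle=\sqrt{\bar n(\bar n+1)}\,\lambda^{k-1}E_n=(\bar n+1)\lambda^kE_n .
$$

This is the feature of $a_{\rm out}=(a_1+a_2)/\sqrt2$. Every nonzero cross moment contains the first engaged phase and so averages to zero. Hence $\mathsf N=\bar n\,1$ from that slot on.

For the classical value, change only the preparation. Squeeze until $\langle a_1a_2\rangle=z\bar n$, then add independent thermal noise to bring each mode to $\bar n$ photons. The result is a mixture of the coherent states $|\xi\rangle|z\bar\xi\rangle$ with Gaussian $\xi$. The conjugator is classical because it sends vacuum to a thermal state. The feature is $\bar n\lambda^{k-1}E_n$. ∎

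### S4. Proof of clause (II): undetectable tails and balanced splitting

*Idea.* With too few shots, the records are statistically close to those of the truncated features. An order-$D$ polynomial of truncated features cannot reach weight $k$.

*Step 1: change of measure.* Let $P$ be the readout. Truncate each feature as in Lemma 1(c), and define

$$
Q(\theta)=\mathbb E_\zeta P(m^<+\zeta),\qquad
\rho(\theta)^2=\frac2{\sigma^2}\sum_jB_j|m_j-m_j^<|^2 .
$$

The function $Q$ contains only characters of weight at most $D(K-1)$. Bounding the Euclidean norm by the sum of moduli, and using $\sum_j\sqrt{B_j}\le\sqrt{FB}$, gives

$$
\mathbb E\rho\le K\lambda^{K-1}\sqrt{2FB/B_0}. \tag{S6}
$$

At fixed $\theta$, let $\delta(\theta)$ be the RMS error of the readout for a target value $f$. The likelihood ratio of $m^<+\zeta$ against $m+\zeta$ has second moment $e^{\rho^2}$. Cauchy–Schwarz, used as in the Chapman–Robbins bound [13], gives

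$$
|Q(\theta)-f|\le e^{\rho(\theta)^2/2}\,\delta(\theta). \tag{S7}
$$

*Step 2: the lower bound.* Take $K=\lceil k/D\rceil$, so that $D(K-1)<k$. Consider the $2k$ points

$$
\theta^{(l)}=\theta+\frac{\pi l}{k}\,\mathrm{sgn}\,n,\qquad l=0,\dots,2k-1,
$$

where the sign is taken entrywise. If $n'$ has weight below $k$, then $(n'-n)\cdot\mathrm{sgn}\,n$ is an integer strictly between $-2k$ and $0$. So $\bar E_nQ$ averages to zero over these points, and $\bar E_n(E_n-Q)$ averages to one. With $\rho_*=\max_l\rho(\theta^{(l)})$, Eq. (S7) yields

$$
\frac1{2k}\sum_l\delta(\theta^{(l)})^2\ \ge\ e^{-\rho_*^2}\ \ge\ 1-\rho_* .
$$

Each $\theta^{(l)}$ is uniformly distributed, so $\epsilon^2\ge1-2k\,\mathbb E\rho$. Inserting Eq. (S6) and $k/D\le K\le k$ gives Eq. (7).

*Step 3: splitting the pattern.* Let $u_t$ and $d_t$ be the total upward and downward variation of $h$ through slot $t$. Then $h_t=u_t-d_t$ and $k=u_T+d_T$. For $i=0,\dots,D-1$, set

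$$
h_t^{(i)}=\Big\lfloor\frac{u_t+i}D\Big\rfloor-\Big\lfloor\frac{d_t+i}D\Big\rfloor .
$$

These sequences start at zero and sum to $h$, by Hermite's identity. They lie in $\{-1,0,1\}$ because $|h_t|\le D$. Each has total variation below $k/D+2$.

Since $h_T\equiv D\pmod2$, an even number of them end at zero. Change the final value of half of those to $+1$, and of the other half to $-1$. We have now written $n$ as a sum of $D$ walks or negatives of walks, each of weight $k_i<k/D+3$.

*Step 4: the estimator.* Realize each piece by clause (I), conjugating its record if it is the negative of a walk. Divide each record by its amplitude and multiply the results. At every input, the mean squared error is

$$
\prod_i\Big(1+\frac{B_0\Lambda^{k_i}}{B_i}\Big)-1 .
$$

With the shot counts (8), this is at most $e^{\epsilon^2/2}-1\le\epsilon^2$. ∎

### S5. Proof of clause (III): counting sign changes

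Take $K=\lceil L/(2D)\rceil$ and restrict to the inputs $\beta s=x\,\mathrm{sgn}\,n$ with $|x|\le\alpha$. On this line the target is $e^{ikx}$. For any mask and any readout, $Q$ is a trigonometric polynomial in $x$ of degree at most $D(K-1)<L/2$.

Put $x_l=-\alpha+\pi l/k$ for $l=0,\dots,L$. Suppose the mask admits a readout as in the statement, and that $\rho\le1$ at all these points. Equation (S7) gives

$$
|Q(x_l)-e^{ikx_l}|\le\sqrt e/2<1 .
$$

Then $\mathrm{Re}(e^{ik\alpha}Q)$ alternates in sign at the $x_l$. It has at least $L$ zeros in an interval shorter than $2\pi$, which its degree forbids.

Every successful mask therefore has $\rho>1$ at some $x_l$. The function $\rho$ does not depend on the readout, and the phases at each $x_l$ are uniform over masks. Markov's inequality gives $p\le(L+1)\mathbb E\rho$. Using Eq. (S6), $L+1\le2k$ and $L/(2D)\le K\le k$ yields Eq. (9). ∎

### S6. Proof of Theorem 2: cancelling the spontaneous noise

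*Idea.* The noise entering an amplifier through its idler can be cancelled later by the idler's entangled partner. This is the mechanism of correlated-noise amplification [14] and all-optical teleportation [15]. If the second amplifier uses the reference pump, the data phase survives the cancellation.

*Step 1: multiplying by one phase.* Put $\mu=(\bar n-1)/3\ge\bar n/4$, and let the signal mode $a$ hold $\mu$ photons. A reference stage prepares a two-mode squeezed vacuum $(b_1,b_2)$ with $\mu$ photons per mode. We orient it so that $f=b_1^\dagger+b_2$ satisfies

$$
\langle f^\dagger f\rangle=\big(\sqrt{\mu+1}-\sqrt\mu\big)^2\le\frac1{4\mu},\qquad\langle f^2\rangle=0 .
$$

The driven stage replaces $(a,b_1)$ by the single mode $b=\sqrt2\,b_1+za^\dagger$, which holds $3\mu+1=\bar n$ photons. A reference stage then forms

$$
\sqrt2\,b_2+b^\dagger=\bar z\,a+\sqrt2\,f
$$

and attenuates it by the amplitude factor $g$ that restores $\mu$ photons. We have $g^{-2}\le1+1/(2\mu^2)$, so $g\ge e^{-4/\bar n^2}$. The net effect is $a\mapsto g\bar za$, plus independent phase-insensitive noise.

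*Step 2: assembling the character.* For $n=(-2,\dots,-2)$, use a reference stage to prepare squeezed vacuum with $\mu$ photons, and apply Step 1 at every slot. The feature is $\sqrt{\mu(\mu+1)}\,g^kE_n$.

For $|n_t|\le1$, split thermal light of $2\mu$ photons into modes $a_1,a_2$ with $\langle a_1^\dagger a_2\rangle=\mu$. Apply Step 1 to $a_1$ when $n_t=1$, and to $a_2$ when $n_t=-1$. All moments $\langle a_ia_j\rangle$ stay zero, and at the end $\langle a_1^\dagger a_2\rangle=\mu g^kE_n$. This is the feature of

$$
a_{\rm out}=\big(a_1^\dagger+a_2+\sqrt2\,v\big)/\sqrt2,
$$

which a last reference stage produces with $\mu+\frac12$ photons.

After each engaged driven stage, $N$ is diagonal with entries at most $\bar n$. Between these stages, the signal block has trace at most $2\mu$ and the independent ancilla block is $\mu\,1$. The ceiling therefore holds, which proves clause (I).

*Step 3: the converse.* Put $H=G+\frac12$ and $\nu=2\bar n+1$. A positive $2\times2$ block matrix is at most twice its block diagonal, so $H\le\nu$. The matrix $H$ is unitarily equivalent to the quadrature covariance of the phase-averaged state, with vacuum variance $\frac12$. The uncertainty relation then gives $H\ge1/(4\nu)$. Since $VV^\dagger\le UU^\dagger$,

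$$
\Phi(H)\le\tfrac\nu2\,\Phi(1)\le\tfrac\nu2\,S_0S_0^\dagger\le2\nu^2S_0HS_0^\dagger .
$$

By Eq. (S2), a driven stage has $H'=S_0HS_0^\dagger+\Phi(H)$. Hence $\Phi(H)\le\gamma H'$, with $\gamma=1-1/(1+2\nu^2)$.

Now let $X$ be the Fourier coefficient of $\Gamma+\frac12$. It obeys Eq. (S3) at every stage, and equals $H$ before the first engaged slot. By (R1) and (R2), every stage preserves a relation $X\prec\kappa H$. When $n_t=\pm2$, the only term is $X'=S_\pm XS_\mp^\dagger$, and so

$$
X'\prec\kappa\,\Phi(H)\le\kappa\gamma H' .
$$

At the end $|c_n|\le(\bar n+\frac12)\gamma^{k_2}$, which implies Eq. (11). ∎

### S7. Proofs of the corollaries and of Proposition 1

*Corollary 1.* Consider the readout $P=w_0+\sum_j(w_jy_j+w_j'\bar y_j)$. By Lemma 1(b), conjugated features contain no walks. The coefficient of $E_n$ in the noise-averaged output is thus $x=\sum_jw_jc_{n,j}$. Parseval's identity and Cauchy–Schwarz bound the mean squared error below by

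$$
|1-x|^2+\sigma^2\sum_j\frac{|w_j|^2}{B_j}\ \ge\ |1-x|^2+\frac{\sigma^2|x|^2}{BA(n)^2}\ \ge\ \frac1{1+BA(n)^2/\sigma^2}.
$$

A single optimal feature with the best scalar weight attains this value, and $\sigma^2/A(n)^2=B_0\Lambda^k$. The classical case is identical. ∎

*Corollaries 2 and 3.* Since $F\le B$, Eq. (7) bounds $B^2$ from below. Taking logarithms gives Corollary 2. For Corollary 3, note that $k\ln\Lambda=\bar n+O(1)$, which gives the lower bound. The amplitude (10) is $\Omega(\bar n)$, so dividing the record by it gives the upper bound. ∎

*Proposition 1.* The state $\psi_0|0\rangle+\psi_2|2\rangle$ has $m=\sqrt2\,\bar\psi_0\psi_2$. A first pulse with $\phi=\pi/4$ prepares $(|0\rangle+z|2\rangle)/\sqrt2$, so $m=z/\sqrt2$. Each later pulse has $\phi=\pi/2$, as in a spin echo [16], and maps $(\psi_0,\psi_2)$ to $(-\bar z\psi_2,\ z\psi_0)$. It keeps the mean photon number at one and sends $m$ to $-z^2\bar m$. After an even number of these pulses, $m=E_n/\sqrt2$. ∎
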